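# Batch Size Matters: A Sharp Threshold for Benign Overfitting under Adam in Fully Trained Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp conditions for benign overfitting in neural networks are known for gradient descent, but large networks are usually trained with mini-batch Adam. We find the sharp condition for Adam. We train both layers of a two-layer ReLU network on $n$ samples from a high-dimensional Gaussian mixture with label noise, signal $\mu$ and covariance $\Sigma=\mathrm{diag}(\sigma_k^2)$. The algorithm is Adam with momentum, bias correction and batch size $B$, using independent batches or random reshuffling. We prove that the network fits every label and that its clean test error is of order $\exp(-\Theta(\mathrm{SNR}_B^2))$, where
$$\mathrm{SNR}_B=\sqrt{\frac{n}{\operatorname{tr}\Sigma}}\ \sum_{k}\min\Big\{\frac{\mu_k^2}{\sigma_k},\ \frac{|\mu_k|}{\sqrt B}\Big\}.$$
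The upper and lower exponents match without logarithmic factors. Under isotropic noise, Adam has the gradient descent exponent for diffuse signals and a polynomially worse one for sparse signals. Increasing the batch size alone can turn benign overfitting into harmful overfitting. Under anisotropic noise, Adam can have exponentially small error where every rotation-invariant algorithm is at chance level.

## 1 Introduction

An over-parameterized model can fit mislabeled training data exactly and still predict almost optimally. This is called benign overfitting (Bartlett et al., 2020). Such a model has many interpolating solutions, so the outcome depends on which one the optimizer selects.

For two-layer networks trained by gradient descent, the picture is detailed. With signal $\mu$, unit noise and dimension $d$, overfitting is benign when $n\|\mu\|_2^4/d$ is large (Frei et al., 2022; Xu and Gu, 2023). Kou et al. (2023), building on Cao et al. (2022), showed that this condition is sharp for ReLU convolutional networks with a fixed output layer. Shang et al. (2024) trained both layers and obtained a threshold that depends on the output initialization. They named Adam as a direction for future work.

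These analyses use the fact that gradient descent moves each neuron within the span of the data. Adam (Kingma and Ba, 2015) leaves that span. Its update is a nonlinear function of past gradients, and mini-batch noise changes its mean direction even at tiny learning rates. Existing neural network results show that Adam can fail or succeed in a particular sparse-noise model (Zou et al., 2023; Tang et al., 2025). They do not locate the boundary between the two outcomes.

### 1.1 Our Main Results

We determine that boundary for the noisy Gaussian mixture, with an arbitrary signal direction and unequal noise variances.

**Theorem 1.1 (Informal).** Train both layers of a two-layer ReLU network by Adam, with a small hidden initialization and any fixed $0\le\beta_1\le\beta_2<1$, $\beta_2>0$. Suppose that the noise has large effective rank, that a small constant fraction of the labels is flipped, and that $\mathrm{polylog}(n)\le B\le n/\mathrm{polylog}(n)$. Then the training loss reaches any prescribed level, and the clean test error is of order $\exp(-\Theta(\mathrm{SNR}_B^2))$. In particular, overfitting is benign if and only if $\mathrm{SNR}_B\to\infty$.

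The formula says that Adam clips the evidence in coordinate $k$ at $\sigma_k/\sqrt B$, the noise level of one batch. It also says that Adam favors coordinates with little noise. The first effect can make Adam much worse than gradient descent (Corollary 3.3), and the second can make it much better (Theorem 3.4).

### 1.2 Additional Related Works

**Generalization of Adam.** Wilson et al. (2017) gave a linear example in which adaptive methods generalize poorly. The closest works are Zou et al. (2023) and Tang et al. (2025). They use a $\mathrm{ReLU}^q$ network with $q\ge3$, a fixed output layer and weight decay. Their data have a one-sparse signal, sparse noise at a prescribed scale and no flipped labels. They prove that large-batch Adam fails, and Tang et al. prove that small-batch Adam succeeds. The existence of a batch-size effect is therefore due to them. Vasudeva et al. (2025) exhibit Gaussian data on which Adam learns a better boundary than gradient descent.

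**Implicit bias and overfitting in other geometries.** For linear classifiers, full-batch Adam maximizes the $\ell_\infty$ margin (Zhang et al., 2024), while per-sample Adam need not (Baek et al., 2025). Barzilai and Shamir (2026) give sufficient conditions for benign overfitting of minimum-norm linear regression in general norms. Braun et al. (2026) study overfitting under spectral gradient descent. We follow the stochastic trajectory of a nonlinear network and use no implicit-bias theorem.

**Ideas that we use.** Control of the ratios between loss derivatives goes back to Chatterji and Long (2021) and Frei et al. (2022). Persistence of initial activations appears in Kou et al. (2023). Balles and Hennig (2018) describe Adam as sign descent damped by relative variance, which anticipates the clipping in our formula. Separations through rotation invariance originate with Ng (2004).

## 2 Problem Setup

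**Definition 2.1 (Data Model).** Fix $\mu\in\mathbb R^d$, a vector $\sigma$ with positive entries, and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$. An example $(x,y)$ is generated as follows.

1. The clean label $\tilde y$ is uniform on $\{\pm1\}$.
2. The input is $x=\tilde y\mu+\xi$, with independent $\xi\sim\mathcal N(0,\Sigma)$.
3. Independently, $y=-\tilde y$ with probability $p$, and $y=\tilde y$ otherwise.

The training set consists of $n$ independent examples.

**Network Model.** We use the fully connected network
$$f(x)=\sum_{j=\pm1}j\sum_{r=1}^m v_{j,r}\,[\langle w_{j,r},x\rangle]_+ .$$
Its clean test error is $\mathrm{err}(f)=\mathbb P(\tilde yf(x)\le0)$. The error against noisy labels lies between $p+(1-2p)\,\mathrm{err}(f)$ and $p+\mathrm{err}(f)$.

**Initialization.** The $w_{j,r}^{(0)}$ are independent $\mathcal N(0,w_0^2I)$ vectors, and every $v_{j,r}^{(0)}$ equals $v_0>0$.

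**Adam.** Let $M=n/B$ be an integer. An epoch consists of $M$ steps. The batches $I_0,I_1,\dots$ are either independent uniform $B$-subsets of $[n]$, or come from a fresh uniform permutation in each epoch. The loss at step $t$ is $B^{-1}\sum_{i\in I_t}\ell(y_if(x_i))$, where $\ell(q)=\log(1+e^{-q})$. The ReLU derivative at zero is $0$.

Consider a scalar parameter in either layer, and let $g=(g_0,\dots,g_t)$ be its negative batch gradients so far. Step $t$ adds $\eta\phi_t(g)$ to it, where
$$\phi_t(g)=\frac{\sum_{s\le t}a_{t,s}g_s}{\|g\|_{(t)}+\epsilon},\qquad \|g\|_{(t)}^2=\sum_{s\le t}b_{t,s}g_s^2,$$
$$a_{t,s}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^{t+1}},\qquad b_{t,s}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^{t+1}}.$$
We fix $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. This includes the default $(0.9,0.999)$. The network after $t$ steps is $f^{(t)}$.

**Notations.** We write $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\sigma_{\min},\sigma_{\max}$ for the extreme entries of $\sigma$. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide constants that depend only on $\beta_1,\beta_2$, and $c$ denotes a positive constant of this kind. Put
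$$\psi_k=\min\Big\{1,\frac{\sqrt B|\mu_k|}{\sigma_k}\Big\},\qquad S=\sum_k|\mu_k|\psi_k,\qquad D=\frac{\|\sigma\|_2}{\sqrt M},$$
so that $\mathrm{SNR}_B=S/D$. The training scales are
$$h_0=w_0\|\sigma\|_2,\qquad \alpha=\frac{\sqrt B\|\sigma\|_1}{n},\qquad V_t=v_0+\eta t,\qquad \Lambda_t=mV_t\,\alpha\eta t .$$

## 3 Main Results

We train for $T$ steps and allow failure probability $\delta$.

**Condition 3.1.** Let $C=C(\beta_1,\beta_2)$ be sufficiently large. Let $L\ge C$ be such that $n,d,m,T,\delta,\eta,\epsilon,w_0,v_0$ and all $\sigma_k$ lie in $[e^{-L},e^L]$. With $\theta=L^{-C}$, assume:

1. The data satisfy $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\ge n^4/\theta^2$, $\ \|\mu\|_2^2\le\sqrt\theta\operatorname{tr}\Sigma$ and $\mathrm{SNR}_B^2\le n$.
2. The batch size, width and flip rate satisfy $1/\theta\le B\le\theta n$, $\ m\ge1/\theta$ and $p\le1/C$.
3. The initialization satisfies $w_0\le v_0$ and $mV_Th_0\le\theta$.
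4. The learning rate and stability constant satisfy $\eta\le w_0/(n^2\sqrt d)$ and $\epsilon\le w_0\sigma_{\min}e^{-C\Lambda_T}/n$.

When all parameters are polynomial in $n$, the number $1/\theta$ is polylogarithmic. For isotropic noise, the first inequality reads $d\ge n^4\,\mathrm{polylog}(n)$.

The two upper bounds on the signal never exclude the transition. Since $\|\mu\|_2\le S+\sqrt{\sigma_{\max}S}$, they follow from the other assumptions whenever $\mathrm{SNR}_B\le\theta^{-1/4}/2$. The bound on $\epsilon$ keeps it below the gradients throughout training, so that Adam remains adaptive.

**Theorem 3.2.** Under Condition 3.1, there is $C_1=C_1(\beta_1,\beta_2)$ such that, with probability at least $1-\delta$, the following hold for all $t$ with $Mw_0/\eta\le t\le T$.

- **Convergence.** Every training example satisfies $\Lambda_t/C_1\le y_if^{(t)}(x_i)\le C_1\Lambda_t$. Thus all labels are fitted, and the training loss is at most $e^{-\Lambda_t/C_1}$.
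- **Benign overfitting.** $\mathrm{err}(f^{(t)})\le2\exp(-\mathrm{SNR}_B^2/C_1)$.
- **Harmful overfitting.** $\mathrm{err}(f^{(t)})\ge0.2\exp(-C_1\mathrm{SNR}_B^2)$.

To reach training loss $\ell_*$ from any $v_0$, choose $\eta T$ so that $\Lambda_T=C_1\log(1/\ell_*)$. Then take $w_0$, $\eta$ and $\epsilon$ small enough, in this order. Polynomially small values suffice.

The proof shows that every output weight is close to $v_0+\eta t$. The theorem therefore covers output layers that barely move and output layers that grow by a large factor, with the same threshold in both cases. Substituting into the formula gives a first consequence.

**Corollary 3.3.** Let $\Sigma=I$, and let $\mu$ have $k_0$ nonzero entries of equal magnitude. Then Theorem 3.2 holds with
$$\mathrm{SNR}_B^2=\min\Big\{\frac{n\|\mu\|_2^4}{d},\ \frac{nk_0\|\mu\|_2^2}{Bd}\Big\}.$$

The first term is the gradient descent exponent. Adam attains it for $B\le k_0/\|\mu\|_2^2$, and beyond that point its exponent decays like $1/B$. For example, take $d=n^5$ and $\mu=n^{9/4}e_1$. Within the permitted range of $B$, overfitting is then benign exactly when $B/\sqrt n\to0$.

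The gradient descent results cited above assume $n\|\mu\|_2^2\lesssim d$. For a one-sparse signal in that range, $\mathrm{SNR}_B^2\lesssim1/B$, so Adam always overfits harmfully. With unequal variances, the comparison can reverse.

Call a learning rule *rotation invariant* if the law of its prediction is unchanged when one orthogonal map is applied to all training and test inputs. Stochastic gradient descent on a fully connected network of any depth is rotation invariant when the first layer has i.i.d. centered Gaussian initial weights. This remains true with momentum, weight decay or early stopping.

**Theorem 3.4.** Let $d=2n^5$ and $\varsigma=n/\sqrt d$. Let $(\mu_k,\sigma_k)=(0,1)$ on half of the coordinates, and $(\mu_k,\sigma_k)=(\varsigma/\sqrt n,\varsigma)$ on the other half. Suppose that $n$ is large, that $L=O(\log n)$, and that items 2–4 of Condition 3.1 hold. Then Theorem 3.2 applies, and Adam interpolates with clean test error at most $2e^{-n/(4C_1)}$. Every rotation-invariant rule has expected clean test error at least $1/2-O(1/n)$.

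**Comparison with prior works.** The gradient descent (GD) conditions below are stated for unit noise.

| Work | Optimizer | Activation | Trained layers | Flipped labels | Condition |
|---|---|---|---|---|---|
| Frei et al. (2022) | GD | smooth leaky ReLU | hidden | yes | $n\Vert\mu\Vert_2^4/d\to\infty$, sufficient |
| Kou et al. (2023) | GD | ReLU | hidden | yes | the same, sharp |
| Shang et al. (2024) | GD | ReLU | both | no | depends on $v_0$, up to logarithms |
| Zou et al. (2023), Tang et al. (2025) | Adam | $\mathrm{ReLU}^q$ | hidden | no | one sparse-noise scaling |
| This paper | Adam | ReLU | both | yes | $\mathrm{SNR}_B\to\infty$, sharp |

The middle three rows concern convolutional networks on two-patch data. We use the mixture setting of Frei et al., in which signal and noise share the same coordinates. Our dimension requirement of roughly $n^4$ is stronger than the $n^2$ of the gradient descent rows.

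## 4 Overview of Proof Technique

**Main challenges.** The weights have no expansion in the training inputs, and the gradient history depends on the same data that Adam is normalizing. In addition, Adam normalizes each neuron separately, so the usual argument that balances the losses of the two classes is unavailable. One example of the opposite class that crosses a ReLU boundary may then dominate the neuron's second-moment estimate.

### 4.1 Replaying the run on a fresh coordinate

The gradient of a neuron is still a combination of the inputs, with the same coefficients in every coordinate. We record these coefficients and feed Adam a fresh Gaussian coordinate. Up to negligible error, one step depends on only $B\,\mathrm{polylog}(n)$ coefficients. A covering argument therefore replaces sums over the true coordinates by Gaussian expectations (Lemma B.3).

Nearby batches are almost disjoint, so the replayed gradients are almost independent. Symmetry then shows that a sampled example is pushed toward its own label, and that later steps cannot undo the push (Lemma B.4). The estimate has small relative error even when the gradients in Adam's memory have very different sizes.

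### 4.2 Training dynamics

We control loss ratios only within each class. An opposite-class example with a large loss is pushed so far into the inactive region that it cannot return for a long time. It therefore disturbs only a small fraction of the steps.

On the remaining steps, the output weights grow by about $\eta$ per step. Initially active preactivations grow at average rate of order $\eta\alpha$. This gives margins of order $\Lambda_t$ (Proposition C.2).

### 4.3 Test error

Per step, coordinate $k$ of a neuron drifts by about $\eta\psi_k$ toward the signal and by about $\eta/\sqrt M$ toward the training noise. The response to the signal is thus of order $\eta tS$. The response to fresh noise has standard deviation of order $\eta tD$. We prove both estimates from above and below (Lemma C.5), and their ratio is $\mathrm{SNR}_B$.

## 5 Conclusion

One explicit quantity decides whether mini-batch Adam overfits benignly in a fully trained two-layer ReLU network on a noisy Gaussian mixture. It accounts for the loss from large batches, for the dependence on the coordinate system, and for gaps between Adam and gradient descent in both directions. The theorem does not cover batch sizes within a polylogarithmic factor of $1$ or $n$, correlated noise, or flip rates close to $1/2$. Lower dimensions and convolutional architectures also remain open.

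## References

- B. Baek, M. Song, C. Yun (2025). Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303.
- L. Balles, P. Hennig (2018). Dissecting Adam: The sign, magnitude and variance of stochastic gradients. ICML.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. PNAS.
- D. Barzilai, O. Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- G. Braun, I. Hashimoto, M. Imaizumi (2026). Overfitting of spectral gradient descent: How matrix geometry shapes generalization and implicit bias. arXiv:2609.32270.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- N. Chatterji, P. Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR.
- S. Frei, N. Chatterji, P. Bartlett (2022). Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. COLT.
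- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. ICLR.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu (2023). Benign overfitting in two-layer ReLU convolutional neural networks. ICML.
- A. Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML.
- S. Shang, X. Meng, Y. Cao, D. Zou (2024). Initialization matters: On the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139.
- X. Tang, H. Zhang, Y. Cao, D. Zou (2025). Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354.
- B. Vasudeva, J. W. Lee, V. Sharan, M. Soltanolkotabi (2025). The rich and the simple: On the implicit bias of Adam and SGD. arXiv:2505.24022.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht (2017). The marginal value of adaptive gradient methods in machine learning. NeurIPS.
- X. Xu, Y. Gu (2023). Benign overfitting of non-smooth neural networks beyond lazy training. AISTATS.
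- C. Zhang, D. Zou, Y. Cao (2024). The implicit bias of Adam on separable data. NeurIPS.
- D. Zou, Y. Cao, Y. Li, Q. Gu (2023). Understanding the generalization of Adam in learning neural networks with proper regularization. ICLR.

## Appendix A. The Update Formula

**Conventions.** A constant $K=K(\beta_1,\beta_2)\ge4$ is fixed in Section C.3, and $C$ is chosen after $K$. A subscript $K$ marks dependence on it.

We write $\tilde O(x)$ for a quantity of absolute value at most $x$ times an absolute power of $L$. We write $x\ll y$, or $x=o(y)$, if $x=\tilde O(\theta^{e}y)$ for an absolute $e>0$. Since $C$ is large, each such ratio is below any fixed power of $1/L$ that we need.

A quantity is *negligible* if it is at most $e^{-cL^2}$. We drop such terms when comparing with scales of size at least $e^{-O(L)}$.

### A.1 The Adam map

The weights satisfy $\sum_sa_{t,s}=\sum_sb_{t,s}=1$, $\ a_{t,t}\gtrsim1$ and $a_{t,s}\lesssim b_{t,s}\asymp\beta_2^{t-s}$. By Cauchy–Schwarz, $|\sum_sa_{t,s}g_s|\lesssim\|g\|_{(t)}$. Hence $\phi_t$ is odd, and
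$$|\phi_t(g)|\lesssim1,\qquad|\phi_t(g)-\phi_t(g')|\lesssim\frac{\|g-g'\|_{(t)}}{\|g\|_{(t)}+\epsilon}.\tag{A.1}$$
In particular, every parameter moves by $O(\eta)$ per step.

### A.2 Signal-noise decomposition of the gradient

Let $\kappa_i=y_i\tilde y_i$ and $\nu_k=\mu_k/\sigma_k$, and write $y_ix_{ik}=\kappa_i\mu_k+\sigma_kz_{ik}$. Given the labels, the columns $z_k=(z_{ik})_{i\le n}$ are independent $\mathcal N(0,I_n)$ vectors. Put $q_i^{(t)}=y_if^{(t)}(x_i)$ and $\lambda_i^{(t)}=|\ell'(q_i^{(t)})|$. The function $\log|\ell'|$ is $1$-Lipschitz.

Fix a neuron $(j,r)$ and suppress its indices. An example is *own* if $y_i=j$ and *foreign* otherwise. Define
$$u^{(t)}=jw^{(t)},\quad h_i^{(t)}=\langle w^{(t)},x_i\rangle,\quad\rho_i^{(t)}=\frac{v^{(t)}\lambda_i^{(t)}}{B}\mathbf 1\{i\in I_t,\ h_i^{(t)}>0\},\quad\gamma^{(t)}=\langle\rho^{(t)},\kappa\rangle.$$
The negative gradient with respect to $u$ is $\sum_i\rho_i^{(t)}y_ix_i$. Its $k$-th coordinate is $\sigma_kG_{t,k}(z_k)$, where
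$$G_{t,k}(z)=\langle\rho^{(t)},z\rangle+\nu_k\gamma^{(t)},\qquad|\gamma^{(t)}|\le\sqrt B\|\rho^{(t)}\|_2.$$

Let $W=\lceil L^2\rceil$ and $J_t=\{s\ge0:t-W<s\le t\}$. Define
$$\Phi_{t,k}(z)=\phi_t\big((\sigma_kG_{s,k}(z)\mathbf 1\{s\in J_t\})_{s\le t}\big).$$
On the event of Lemma B.1, all gradients in both layers are at most $e^{O(L)}$. By (A.1), discarding those outside $J_t$ has negligible effect. Up to $\eta$ times a negligible error,
$$u_k^{(t+1)}-u_k^{(t)}=\eta\,\Phi_{t,k}(z_k).\tag{A.2}$$
Expectations involving $\Phi_{t,k}$ are always over a fresh $z\sim\mathcal N(0,I_n)$, with the coefficients held at their realized values. We denote the entries of this fresh vector by $z(i)$.

### A.3 Relations between the scales

Item 1 of Condition 3.1 and Hölder's inequality $\|\sigma\|_2^3\le\|\sigma\|_1\|\sigma\|_4^2$ give
$$\|\sigma\|_4^2\le\frac{\theta\|\sigma\|_2^2}{n^2},\quad\sigma_{\max}\le\frac{\sqrt\theta\|\sigma\|_2}{n},\quad\|\sigma\|_2\le\frac{\theta\|\sigma\|_1}{n^2},\quad S\le\sqrt B\|\sigma\|_2.\tag{A.3}$$
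We also have $\sum_k\sigma_k\psi_k^2\le\sqrt BS\le B\|\sigma\|_2$ and $\|\mu\|_1\le S+\|\sigma\|_1$. With Cauchy–Schwarz, these imply
$$\sum_k\sigma_k^2\psi_k^2\ll D^2,\quad\sum_k\sigma_k\psi_k\ll\|\sigma\|_1,\quad\sum_k\sigma_k^2\psi_k\ll\|\sigma\|_2^2,\quad\|\mu\|_1\le2\|\sigma\|_1.\tag{A.4}$$

Set $N_0=WM$ and $N=\lceil n^2/(B\sqrt\theta)\rceil\le2\sqrt\theta n^2$. For any $\Xi=\tilde O(\sqrt B\|\sigma\|_2)$, substitution gives
$$\begin{gathered}\Xi=\tilde O(\theta\alpha/n),\qquad N\Xi\ll\alpha M,\qquad nW\ll N/M,\qquad\|\sigma\|_1\ll\alpha N,\\ \eta N\|\sigma\|_1\ll h_0,\qquad\eta N\ll w_0,\qquad h_0\le\theta\alpha w_0,\qquad\Lambda_T\le L.\end{gathered}\tag{A.5}$$
The last bound follows from $e^{-L}\le\epsilon\le e^{2L-C\Lambda_T}$. Note also that $\alpha M=\|\sigma\|_1/\sqrt B$.

## Appendix B. Preliminary Lemmas

### B.1 Concentration lemmas

Each of the next three lemmas fails with negligible probability. They therefore hold together with probability at least $1-\delta$, and Appendix C works on this event.

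The *core* of a neuron is $\mathcal C_{j,r}=\{i:y_i=j,\ h_{j,r,i}^{(0)}\ge h_0\}$.

**Lemma B.1.**

(a) For all indices, $|z_{ik}|\le L$, $\ |h_i^{(0)}|\le Lh_0$, $\ \|w^{(0)}\|_\Sigma\le2h_0$ and $|\langle w^{(0)},\mu\rangle|\le Lw_0\|\mu\|_2$. At most $(p+o(1))n$ labels are flipped.

(b) Every core has at least $n/20$ elements, and every example lies in at least $m/10$ cores.

(c) For every probability vector $\varpi$ on class $j$ with $\|\varpi\|_\infty\lesssim_K1/n$, all but $o(m)$ values of $r$ satisfy $\varpi(\mathcal C_{j,r})\ge1/10$.

*Proof.* Bernstein's inequality, (A.3) and $\|\mu\|_2\ll\|\sigma\|_2$ give
$$\|w^{(0)}\|_\Sigma=(1+o(1))h_0,\qquad\langle x_i,x_l\rangle=(\mathbf 1\{i=l\}+o(1))\|\sigma\|_2^2.$$
Gaussian tails and Hoeffding's inequality now give (a).

Let $p_0=\mathbb P(\mathcal N(0,1)\ge1)>0.15$. Given $w^{(0)}$, examples enter its core independently with probability $p_0/2+o(1)$. Hoeffding's inequality gives the core size.

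Given the data, the neurons are independent. Hence each example lies in $(p_0+o(1))m$ cores, and each pair with equal labels lies in $(p_0^2+o(1))m$ common cores. This completes (b). Expanding the square gives $m^{-1}\sum_r(\varpi(\mathcal C_{j,r})-p_0)^2\ll1$ for all $\varpi$ as in (c). Markov's inequality proves (c). ∎

**Lemma B.2.** The following hold up to time $T$.

(a) For $s\ne t$, $|I_s\cap I_t|\le2B/M+L^2=\tilde O(\theta B)$.

(b) In any $N'\ge N_0$ consecutive steps, each example is sampled between $N'/(2M)$ and $2N'/M$ times.

(c) Let $(\chi_i)_{i\le n}$ be any of the vectors
$$\mathbf 1\{\kappa_i=-1\},\quad\mathbf 1\{i\in\mathcal C_{j,r}\},\quad\lambda_i^2\mathbf 1\{i\in\mathcal C_{j,r}\},\quad\lambda_i^2\mathbf 1\{y_i=j\},\quad\lambda_i[h_{j,r,i}]_+\mathbf 1\{y_i=j\},$$
evaluated at the start of the epoch containing $t$. Its averages over $I_t$ and over $[n]$ differ by $o(\|\chi\|_\infty)$.

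*Proof.* The overlap in (a) is zero or hypergeometric with mean $B/M$. The count in (b) is binomial, or lies within $2$ of $N'/M$. Chernoff bounds give both claims. Given everything before the current epoch, $I_t$ is a uniform $B$-subset. Hoeffding's inequality for sampling without replacement gives (c), with deviation $L\|\chi\|_\infty/\sqrt B$. The union bound is over $e^{O(L)}$ events. ∎

**Lemma B.3.** Let $F_0=\{k:|\nu_k|\le4L\}$. For every example $i$, for $F\in\{F_0,[d]\}$, and for the maps $\Phi_k,\Phi_k'$ of any two neurons at any two steps,
$$\sum_k\sigma_k\big(z_{ik}\Phi_k(z_k)-\mathbb E[z(i)\Phi_k]\big)=\tilde O(\sqrt B\|\sigma\|_2),$$
$$\sum_{k\in F}\mu_k\big(\Phi_k(z_k)-\mathbb E\Phi_k\big)=\tilde O(\sqrt B\|\mu_F\|_2),$$
$$\sum_k\sigma_k^2\big(\Phi_k(z_k)\Phi_k'(z_k)-\mathbb E[\Phi_k\Phi_k']\big)=\tilde O(\sqrt B\|\sigma\|_4^2).$$

*Proof.* Condition on the labels. The family $(\Phi_{t,k})_k$ is determined by $t$ and by the positions and values of at most $BW$ coefficients. Each coefficient has size at most $e^{O(L)}$.

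Round the coefficients to multiples of $e^{-L^2}$. By (A.1), this changes $\Phi_{t,k}(z)$ by at most $e^{-L^2+O(L)}(1+\|z\|_\infty)$. The effect is negligible on the expectations, and also on the sums when all $|z_{ik}|\le L$.

There are $\exp(\tilde O(B))$ rounded configurations, or pairs of configurations. For a fixed one, the summands are centered and independent over $k$. Their sub-Gaussian norms are $O(\sigma_k)$, $O(|\mu_k|)$ and $O(\sigma_k^2)$ respectively. Hoeffding's inequality and a union bound finish the proof. ∎

### B.2 The response of Adam to Gaussian gradients

Fix a neuron and a step $t$. For $s\in J_t$, let $\hat\rho^{(s)}$ be the restriction of $\rho^{(s)}$ to the indices at which all other $\rho^{(s')}$, $s'\in J_t$, vanish. Call $t$ *regular* if both of the following hold:

- For all $s\le t$, $\rho^{(s)}\ge0$ entrywise and $\|\rho^{(s)}\|_2\ge\epsilon/\sigma_{\min}$.
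- For all $s\in J_t$, $\|\rho^{(s)}-\hat\rho^{(s)}\|_2\le\theta^{1/4}\|\rho^{(s)}\|_2$.

Define
$$R_t^2=\sum_{s\le t}b_{t,s}\|\rho^{(s)}\|_2^2,\qquad\underline R_t=\min_{t-2\le s\le t}\|\rho^{(s)}\|_2.$$
The geometric form of $b_{t,s}$ gives $R_t\gtrsim\|\rho^{(t)}\|_2$ and $R_t\gtrsim\sqrt{b_{t,s}}\,R_s$.

**Lemma B.4.** At a regular step $t$, the following hold for every $k$.

(a) $\mathbb E[z\Phi_{t,k}]=\sum_{s\in J_t}\omega_s\rho^{(s)}$, where
$$\omega_sR_s\ge c\,\mathbf 1\{s=t\}-\tilde O(\theta^{1/4}+\psi_k).$$

(b) If $t\ge2$, then
$$|\mathbb E[z(i)\Phi_{t,k}]|\le\|\partial_i\Phi_{t,k}\|_{L^2}\lesssim\underline R_t^{-1}\sum_{s\in J_t}\sqrt{b_{t,s}}\,\rho_i^{(s)}.$$

(c) $\mathbb E\Phi_{t,k}=\tilde O(\psi_k)$. Suppose also that $t\ge2$ and that, for some $\tau>0$, all $s\in J_t$ satisfy $\|\rho^{(s)}\|_2\asymp_K\tau$ and $\gamma^{(s)}\asymp_K\sqrt B\tau$. Then $\operatorname{sign}(\mu_k)\,\mathbb E\Phi_{t,k}\asymp_K\psi_k$.

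*Proof.* Drop $t,k$ from $\Phi$, and $k$ from $G$. Put $\tau_s=\|\hat\rho^{(s)}\|_2$ and write
$$G_s=\tau_sZ_s+e_s,\qquad Z_s=\frac{\langle\hat\rho^{(s)},z\rangle}{\tau_s},\qquad e_s=\langle\rho^{(s)}-\hat\rho^{(s)},z\rangle+\nu_k\gamma^{(s)}.$$
By disjointness of supports, the $Z_s$ are independent standard normals, independent of all the $e_s$. With sums over $J_t$,
$$\Phi=\frac{\sum_sa_{t,s}G_s}{Y},\qquad Y=\Big(\sum_sb_{t,s}G_s^2\Big)^{1/2}+\frac{\epsilon}{\sigma_k}.$$

*(a)* The terms of $R_t^2$ outside $J_t$ are negligible. So some $\sqrt{b_{t,s}}\,G_s$ has standard deviation at least $R_t/\sqrt{2W}$. A normal variable $X$ with standard deviation $\tau'$ has density at most $1/(2\tau')$, and therefore
$$\mathbb E\frac1{|X|+\epsilon'}\le\frac{1+\log(1+\tau'/\epsilon')}{\tau'}.$$
Hence $\mathbb E[1/Y]=\tilde O(1/R_t)$. For any standard normals $Z,Z'$, however dependent, truncation at $L$ gives
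$$\mathbb E\big[(1+|Z|)(1+|Z'|)/Y\big]=\tilde O(1/R_t).\tag{B.1}$$

The function $\Phi$ depends only on the projection of $z$ onto the span of the $\rho^{(s)}$, $s\in J_t$. So $\mathbb E[z\Phi]$ lies in that span. Taking its inner product with $\hat\rho^{(s)}$ gives $\omega_s=\mathbb E[Z_s\Phi]/\tau_s$.

Suppose first that $\psi_k=1$. Compare $\Phi$ with its value at $Z_s=0$, which is independent of $Z_s$. By (A.1) and (B.1), $\omega_s=\tilde O(\sqrt{b_{t,s}}/R_t)=\tilde O(1/R_s)$. This proves (a) in this case.

Now let $\psi_k<1$. Define $\Phi^\circ$ and $Y^\circ$ by deleting $e_s$ from the single entry $G_s$. We have $|e_s|\le(\theta^{1/4}|Z'|+\psi_k)\|\rho^{(s)}\|_2$ for a standard normal $Z'$. Thus (A.1) and (B.1) give
$$\mathbb E[Z_s(\Phi-\Phi^\circ)]/\tau_s=\tilde O(\theta^{1/4}+\psi_k)/R_s.$$
Since $Y^\circ$ is even in $Z_s$,
$$\mathbb E[Z_s\Phi^\circ]/\tau_s=a_{t,s}\,\mathbb E[Z_s^2/Y^\circ]\ge0.$$
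Regularity and $\psi_k<1$ give $\mathbb EY^\circ\lesssim R_t$. For $s=t$, Cauchy–Schwarz then yields $\mathbb E[Z_t^2/Y^\circ]\ge(\mathbb E|Z_t|)^2/\mathbb EY^\circ\gtrsim1/R_t$.

*(b)* Given the $e_s$, the vector $(G_{t-2},G_{t-1},G_t)$ has density $O(\underline R_t^{-3})$ on $\mathbb R^3$. Since $\beta_2>0$, $Y$ is at least a constant times its norm. Hence $\mathbb E[Y^{-2}]\lesssim\underline R_t^{-2}$. By (A.1), $\Phi$ is Lipschitz and $|\partial_i\Phi|\lesssim Y^{-1}\sum_s\sqrt{b_{t,s}}\,\rho_i^{(s)}$. Gaussian integration by parts gives $\mathbb E[z(i)\Phi]=\mathbb E\,\partial_i\Phi$.

*(c)* For $x\in\mathbb R^{J_t}$, let $\Psi(x)$ be the mean of the expression for $\Phi$ when $G_s=\tau_s(Z_s+x_s)$. This is the Gaussian smoothing of a bounded odd function. So $\Psi$ is odd, and $|\Psi|$, $\|\nabla\Psi\|_2$ and $\|\nabla^2\Psi\|_{\mathrm{op}}$ are all $O(1)$.

We have $\mathbb E\Phi=\mathbb E\Psi(x+\zeta)$, where $x_s=\nu_k\gamma^{(s)}/\tau_s$ and $\zeta$ is centered Gaussian with $\mathbb E\|\zeta\|_2\ll1$. Moreover $\mathbb E\Psi(\zeta)=\Psi(0)=0$, and
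$$|\Psi(x+\zeta)-\Psi(x)-\Psi(\zeta)+\Psi(0)|\lesssim\|\zeta\|_2\min\{1,\|x\|_2\}.$$
Since $\min\{1,\|x\|_2\}=\tilde O(\psi_k)$, we get $\mathbb E\Phi=\Psi(x)+o(\psi_k)$ and $\Psi(x)=\tilde O(\psi_k)$.

For the second claim, assume $\mu_k>0$ by oddness. Then $x_s\asymp_Kx_*:=\sqrt B\nu_k$. By (A.1) and the density argument in (b), $|\Psi(x)|\lesssim_K\min\{1,x_*\}=\psi_k$.

For the lower bound, take the independent variables $G_s=\tau_s(Z_s+x_s)$. Given all their absolute values, the sign of $G_s$ has mean $\tanh(x_s|Z_s+x_s|)\ge0$. Hence
$$\Psi(x)\ge a_{t,t}\,\mathbb E\big[\,|G_t|\tanh(x_t|Z_t+x_t|)/Y\,\big].$$
Here $\mathbb EY\lesssim_K\tau(1+x_*)$. The event $\{Z_t\ge1,\ Y\le20\,\mathbb EY\}$ has probability at least $0.1$. On it, the integrand is $\gtrsim_K\psi_k$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 One step of a neuron

Put $H_i^{(t)}=\langle u^{(t)},y_ix_i\rangle$. This equals $h_i^{(t)}$ for own examples and $-h_i^{(t)}$ for foreign ones. Define the *push*
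$$\pi_i^{(t)}=\eta\|\sigma\|_1\,\rho_i^{(t)}/R_t\lesssim\eta\|\sigma\|_1.$$

**Lemma C.1.** There are $c_0\asymp1$ and a deterministic $\Xi=\tilde O(\sqrt B\|\sigma\|_2)$ with the following property. Let
$$\tilde H_i^{(t)}=H_i^{(t)}-\frac{c_0}{W}\sum_{s<t}[W-t+s]_+\,\pi_i^{(s)}.$$
At every regular step $t$,
$$\tilde H_i^{(t+1)}-\tilde H_i^{(t)}\ge c_0\pi_i^{(t)}-\eta\Xi,\tag{C.1}$$
and, if $t\ge2$,
$$H_i^{(t+1)}-H_i^{(t)}\le O\Big(\frac{\eta\|\sigma\|_1}{\underline R_t}\Big)\sum_{s\in J_t}\sqrt{b_{t,s}}\,\rho_i^{(s)}+\eta\Xi.\tag{C.2}$$

*Proof.* By (A.2), the increment of $H_i$ is $\eta\sum_k(\kappa_i\mu_k+\sigma_kz_{ik})\Phi_{t,k}(z_k)$. By Lemmas B.3 and B.4(c), the signal term is $\eta\,\tilde O(S+\sqrt B\|\mu\|_2)$. Lemma B.3 and (A.3) then show that the increment is within $\eta\Xi$ of $\eta\sum_k\sigma_k\mathbb E[z(i)\Phi_{t,k}]$. Lemma B.4(b) gives (C.2).

By Lemma B.4(a) and (A.4), the increment is at least
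$$2c_0\pi_i^{(t)}-\frac{c_0}W\sum_{s\in J_t}\pi_i^{(s)}-\eta\Xi.$$
The increment of $H_i-\tilde H_i$ is exactly $c_0\pi_i^{(t)}-(c_0/W)\sum_{s\in J_t}\pi_i^{(s)}$. Subtracting gives (C.1). ∎

When all steps before $t$ are regular, $0\le H_i^{(t)}-\tilde H_i^{(t)}=\tilde O(\eta\|\sigma\|_1)$. The difference is zero if $\rho_i^{(s)}=0$ for $t-W<s<t$.

### C.2 The invariants and their consequences

Define
$$\underline\lambda_j=\min_{y_i=j}\lambda_i,\qquad\bar\lambda_j^2=\frac1n\sum_{y_i=j}\lambda_i^2,\qquad\bar\lambda_{j,r}^2=\frac1n\sum_{i\in\mathcal C_{j,r}}\lambda_i^2.$$
By Lemma B.1(b), $\underline\lambda_j\lesssim\bar\lambda_{j,r}\le\bar\lambda_j$.

A foreign example $i$ *kicks* the neuron at step $s$ if $i\in I_s$, $h_i^{(s)}>0$ and $\lambda_i^{(s)}>3\underline\lambda_j^{(s)}$. A step $t$ is *calm* for the neuron if $t\ge W$ and no kick occurs in $J_t$.

**Proposition C.2.** For all $t\le T$ and all neurons, the following hold.

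- **(P1)** $|v^{(t)}-V_t|\le L^{-2}V_t$.
- **(P2)** Own examples satisfy $h_i^{(t)}\le2Lh_0+K^2\alpha\eta t$. Core examples satisfy $h_i^{(t)}\ge h_0/2+K^{-2}\alpha\eta t$. Foreign examples satisfy $h_i^{(t)}\le Lh_0+\eta t\Xi$.
- **(P3)** $\lambda_i^{(t)}\le K\lambda_l^{(t)}$ whenever $y_i=y_l$.
- **(P4)** If $i$ kicks at step $s$, then $h_i^{(s')}\le0$ for $s<s'\le\min\{s+N,t\}$.

We use induction. At $t=0$ all margins are $o(1)$, so the claims follow from Lemma B.1. Assume them for all times up to some $t^*<T$.

We first record two consequences of (P1) and (P2) at a time $t$.

*Margins.* Put $A_i^{(t)}=m^{-1}\sum_r[h_{y_i,r,i}^{(t)}]_+$. Since $mV_Th_0\le\theta$, $\Lambda_T\le L$ and $\Xi\ll\alpha$,
$$|q_i^{(t)}-mV_tA_i^{(t)}|\le0.1,\qquad\lambda_i^{(t)}\asymp e^{-mV_tA_i^{(t)}}\gtrsim e^{-K^2\Lambda_T}.\tag{C.3}$$
For $C\ge K^2$, this implies
$$\epsilon\lesssim w_0\sigma_{\min}\lambda_i^{(t)}/n.\tag{C.4}$$

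*Slow variation.* Each $h_i$ moves by $O(\eta\|x_i\|_1)=\tilde O(\eta\|\sigma\|_1)$ per step. By (A.5), within $2N$ steps of $t$, preactivations change by $o(h_0)$ and output weights by $o(v_0)$. Hence $q_i$ and $mVA_i$ change by $o(1)$, and $\lambda_i$ changes by a factor $1+o(1)$. Since $M\le N$, this lets us transfer Lemma B.2(c) from the start of an epoch to the current time.

**Lemma C.3.** For every neuron, every step $t\le t^*$ is regular, and
$$\|\rho^{(t)}\|_2\gtrsim V_t\bar\lambda_{j,r}^{(t)}/\sqrt B,\qquad R_t\lesssim V_t\max_{i\le n}\lambda_i^{(t)}/\sqrt B.\tag{C.5}$$
If $t$ is calm, then $R_t\lesssim V_t\bar\lambda_j^{(t)}/\sqrt B$, and all $s\in J_t$ satisfy
$$\gamma^{(s)}\ge\tfrac12\|\rho^{(s)}\|_1,\qquad\|\rho^{(s)}\|_1\asymp_K\sqrt B\|\rho^{(s)}\|_2\asymp_KB\|\rho^{(s)}\|_\infty\asymp_KV_t\underline\lambda_j^{(t)}.\tag{C.6}$$
Among any $N$ or fewer consecutive steps up to $t^*$, only $o(N/M)$ are not calm.

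*Proof.* Core examples are active by (P2). Lemma B.2(c), (P1) and (P3) therefore give the first bound in (C.5). Together with (C.4), this gives the first requirement of regularity. The second bound in (C.5) follows from slow variation, because terms outside $J_t$ are negligible.

Consider an example with nonzero coefficients at two steps of $J_t$. If it is foreign, (P4) shows that the earlier step was not a kick, so $\lambda_i\le4\underline\lambda_j$ throughout $J_t$. If it is own, then $\lambda_i\le K\underline\lambda_j$. By Lemma B.2(a), there are $\tilde O(\theta B)$ such examples. Hence $\|\rho^{(s)}-\hat\rho^{(s)}\|_2=\tilde O(\sqrt\theta)\|\rho^{(s)}\|_2$, and $t$ is regular.

Let $t$ be calm and $s\in J_t$. Every foreign example with $\rho_i^{(s)}\ne0$ has $\lambda_i^{(s)}\le3\underline\lambda_j^{(s)}$. Lemma B.2(c), applied to the own examples, now gives the bound on $R_t$, with a constant independent of $K$.

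The batch $I_s$ contains at least $B/21$ core examples, each with coefficient at least $v^{(s)}\underline\lambda_j^{(s)}/B$. No coefficient exceeds $K$ times this value, and at most $(p+o(1))B$ labels in the batch are flipped. Since $p\le1/C$, (C.6) follows.

By (P4), an example kicks at most twice in $N+W$ consecutive steps. So at most $(2n+1)W\ll N/M$ of the steps considered are not calm. ∎

**Lemma C.4.** Let $t+N\le t^*+1$ and $\Delta=\eta\alpha N$, and evaluate all $\lambda$'s at time $t$. Every own example satisfies
$$c\,\Delta\frac{\lambda_i}{\bar\lambda_j}\mathbf 1\{i\in\mathcal C_{j,r}\}-o(\Delta)\ \le\ h_i^{(t+N)}-h_i^{(t)}\ \le\ O(\Delta)\frac{\lambda_i}{\bar\lambda_{j,r}}.\tag{C.7}$$
Consequently,
$$A_i^{(t+N)}-A_i^{(t)}\asymp\Delta\,\lambda_i/\bar\lambda_{y_i}.\tag{C.8}$$
The constants in both displays are independent of $K$.

*Proof.* By Lemmas B.2(b) and C.3, a core example is sampled at no fewer than $N/(3M)$ calm steps of the block. Each of these gives a push $\gtrsim\eta\alpha M\lambda_i/\bar\lambda_j$, and all pushes are nonnegative. Sum (C.1). Both $N\eta\Xi$ and $H_i-\tilde H_i$ are $o(\Delta)$ by (A.5), which proves the lower bound.

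For the upper bound, (C.5) gives, at each step $t'\ge2$ of the block and each $s\in J_{t'}$,
$$\frac{\rho_i^{(s)}}{\underline R_{t'}}\lesssim\mathbf 1\{i\in I_s\}\frac{\lambda_i}{\sqrt B\,\bar\lambda_{j,r}}.$$
The example is sampled $O(N/M)$ times in the block and the preceding $W$ steps, and $\sum_{t'\ge s}\sqrt{b_{t',s}}\lesssim1$. Sum (C.2). Steps $0$ and $1$, if present, contribute $o(\Delta)$. All $o(\Delta)$ terms are absorbed because $\lambda_i/\bar\lambda_{j,r}\ge1/K$.

Now average over $r$. The lower bound in (C.8) follows because $i$ lies in at least $m/10$ cores. For the upper bound, apply Lemma B.1(c) with $\varpi_i\propto\lambda_i^2$. All but $o(m)$ neurons have $\bar\lambda_{j,r}\gtrsim\bar\lambda_j$, and the rest have $\bar\lambda_{j,r}\gtrsim\bar\lambda_j/K$. Thus $m^{-1}\sum_r1/\bar\lambda_{j,r}\lesssim1/\bar\lambda_j$. ∎

### C.3 Proof of Proposition C.2

We verify the four claims at time $t^*+1$.

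**(P2).** Sum (C.7) over complete blocks of $N$ steps. By (P3), both ratios in (C.7) lie between $1/K$ and $O(K)$. The last incomplete block contributes $o(h_0)$, and $\Delta\ll h_0$. The own and core bounds follow once $K$ is large enough. Summing (C.1) gives
$$H_i^{(t)}\ge\tilde H_i^{(t)}\ge-Lh_0-\eta t\Xi\qquad(t\le t^*+1),\tag{C.9}$$
which is the foreign bound.

**(P1).** Let $t_0=h_0/(\sqrt\theta\alpha\eta)$, so that $\eta t_0\ll v_0$. Take a calm step $t$ with $t_0\le t\le t^*$. Then $h_0\ll\alpha\eta t$. At a step $s\in J_t$, the negative gradient of $v$ is
$$g_s=\frac1B\sum_{i\in I_s}jy_i\lambda_i^{(s)}[h_i^{(s)}]_+.$$
Let $\bar g=n^{-1}\sum_{y_i=j}\lambda_i^{(t)}[h_i^{(t)}]_+$. The core bound gives $\bar g\gtrsim_K\underline\lambda_j^{(t)}\alpha\eta t$. By (P2) and (P3), each own summand is $O_K(\bar g)$. Since no kick occurs, each foreign summand has size at most $4\underline\lambda_j^{(t)}(Lh_0+\eta t\Xi)\ll\bar g$.

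Lemma B.2(c) and slow variation give $g_s=(1+o(1))\bar g$ on all of $J_t$. Also $\epsilon\ll\bar g$ by (C.4). Hence this step increases $v$ by $(1+o(1))\eta$.

There are at most $\lceil t_0\rceil+o(t^*+N)$ other steps, and each moves $v$ by $O(\eta)$. Therefore $|v^{(t^*+1)}-V_{t^*+1}|\ll V_{t^*+1}$.

**(P3).** Now (C.3) is available at $t^*+1$ as well. Fix a class $j$. At the times $bN\le t^*+1$, define
$$\Gamma_b=\max_{y_i=j}A_i^{(bN)}-\min_{y_i=j}A_i^{(bN)},\qquad X_b=mV_{bN}\Gamma_b.$$
Then $X_0\ll1$, and $|X_{b+1}-X_b|\ll1$ by slow variation.

Let $l$ and $i$ attain the maximum and the minimum at time $(b+1)N$. By (C.3) and slow variation, at time $bN$ they satisfy
$$\lambda_l\lesssim\bar\lambda_j\lesssim\lambda_i,\qquad\lambda_l/\lambda_i\asymp e^{-X_b}.$$
Apply (C.8) to these two examples. It gives $\Gamma_{b+1}\le\Gamma_b+O(\Delta)$ for every $b$, and hence
$$\Gamma_b\le Lh_0+O(b\Delta)\lesssim\alpha V_{bN}.$$
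It also gives $\Gamma_{b+1}\le\Gamma_b-c\Delta$ whenever $X_b>C_2$, for a constant $C_2\ge1$ independent of $K$.

Suppose $X_b>C_2$, and let $b'$ begin the current run of indices with this property. Then $X_{b'}\le C_2+1$, and
$$0\le\Gamma_b\le\Gamma_{b'}-c\,\alpha(V_{bN}-V_{b'N}).$$
Since $\Gamma_{b'}\lesssim\alpha V_{b'N}$, this forces $V_{bN}\lesssim V_{b'N}$. Therefore $X_b\lesssim X_{b'}\lesssim1$.

By (C.3) and slow variation, all ratios in (P3) at time $t^*+1$ are bounded by a constant independent of $K$. We fix $K$ larger than this constant, and large enough for (P2).

**(P4).** Let $i$ kick at a step $s\le t^*$, and set $N_1=\lceil\sqrt\theta/(mV_T\alpha\eta)\rceil$. Since $mV_T\Delta\le\theta$, we have $N_1\ge N$.

We first show that the loss derivative of $i$ has been large for a long time. Over at most $N_1$ steps, (C.7) and slow variation show that each $A_l$ changes by $O_K(\alpha\eta N_1)+o(h_0)$. Also $A_l\lesssim_K\alpha V_T$. So $mVA_l$ changes by $o(1)$, and by (C.3) each margin changes by at most $1/4$.

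The ratio $\lambda_i/\underline\lambda_j$ therefore changes by a factor less than $2$ over such an interval. It equals $1+o(1)$ at time $0$ and exceeds $3$ at time $s$. Hence $s>N_1$, and $\lambda_i\ge\underline\lambda_j$ throughout $[s-N_1,s]$.

On this interval, (P3) gives $\lambda_i\ge\max_{l\le n}\lambda_l/K$. By (C.5), every step of the interval with $\rho_i\ne0$ has
$$\pi_i\gtrsim_KP:=\eta\alpha M.$$
Note that $N\eta\Xi\ll P$ by (A.5).

We next show that $\tilde H_i^{(s)}$ is close to zero. It is negative, because $\tilde H_i^{(s)}\le H_i^{(s)}<0$. Consider $2N_0$ consecutive steps of the interval on which $\tilde H_i<0$. The example is sampled at some step $t$ in their second half. If $\rho_i$ vanished at the preceding $W-1$ steps, then $H_i^{(t)}=\tilde H_i^{(t)}<0$, and so $\rho_i^{(t)}\ne0$. In either case the stretch contains a push. By (C.1), $\tilde H_i$ gains $\gtrsim_KP$ across it.

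If $\tilde H_i$ were negative on all of $[s-N_1,s]$, it would gain
$$\gtrsim_KP\,\frac{N_1}{N_0}\ge\frac{\sqrt\theta}{WmV_T}.$$
By (C.9), it starts above $-\tilde O(\theta)/(mV_T)$. It would then be positive at $s$, a contradiction.

So there is a last time in the interval at which $\tilde H_i\ge0$. After the step taken at that time, split the remaining steps into stretches of length $2N_0$ and one shorter stretch. Complete stretches have positive gain, so
$$\tilde H_i^{(s)}\ge-(2N_0+1)\eta\Xi.$$

Finally, apply (C.1) at the kick and at the following steps. For $s<s'\le\min\{s+N,t^*+1\}$,
$$H_i^{(s')}\ge\tilde H_i^{(s')}\ge c_0\pi_i^{(s)}-4N\eta\Xi>0.$$
This proves (P4) and completes the induction. ∎

From now on $K$ is fixed, and we drop it from the notation.

### C.4 Convergence

Let $Mw_0/\eta\le t\le T$. By (A.5), $h_0\ll\alpha\eta t$. By (P1), (P2) and Lemma B.1(b), the neurons with $j=y_i$ contribute $\Theta(\Lambda_t)$ to $q_i^{(t)}$. The others contribute $o(\Lambda_t)$. Since $\ell(q)\le e^{-q}$, the first assertion of Theorem 3.2 follows.

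### C.5 Test error analysis

Keep $t$ in the same range. Then $N\ll t$. For each neuron, all but $o(t/M)$ of the first $t$ steps are therefore calm.

**Lemma C.5.** Every convex combination $\bar u$ of the vectors $u_{j,r}^{(t)}$ satisfies
$$\langle\bar u,\mu\rangle=\eta t\big(\Theta(S)+o(D)\big),\qquad\|\bar u\|_\Sigma\asymp\eta tD.$$

*Proof.* **Signal.** It suffices to treat one neuron. Let $t'<t$ be calm.

For $k\notin F_0$, the bound $|z_{ik}|\le L$ and (C.6) give
$$G_{s,k}(z_k)/\nu_k\in[\gamma^{(s)}/2,\ 3\gamma^{(s)}/2]\qquad(s\in J_{t'}).$$
Thus the $G_{s,k}(z_k)$ have the sign of $\mu_k$, have comparable sizes, and exceed $\epsilon/\sigma_k$ in absolute value. Hence $\mu_k\Phi_{t',k}(z_k)\asymp|\mu_k|=|\mu_k|\psi_k$.

For $k\in F_0$, Lemma B.4(c) and (C.6) give $\mu_k\mathbb E\Phi_{t',k}\asymp|\mu_k|\psi_k$. These coordinates satisfy $\mu_k^2\le4L\sigma_k|\mu_k|\psi_k$, and (A.3) gives $B\sigma_{\max}\le\theta D$. The error in Lemma B.3 is therefore
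$$\tilde O(\sqrt B\|\mu_{F_0}\|_2)=\tilde O\big(\sqrt{B\sigma_{\max}S}\big)\ll S+D.$$

So each calm step adds $\eta(\Theta(S)+o(D))$ to $\langle u,\mu\rangle$. Every other step adds $\eta\,\tilde O(S+D)$, by the same splitting, (A.1) and the first claim of Lemma B.4(c). The initial value is at most $Lw_0(\|\mu_{F_0}\|_2+S)\ll\eta t(S+D)$ in absolute value. Summing proves the first estimate.

**Noise.** For one neuron, let $U_k=\sum_{t'}\Phi_{t',k}$, summed over its calm steps $t'<t$. For $\bar u$, let $U_k$ be the corresponding convex combination.

The initialization has $\Sigma$-norm at most $2h_0\ll\eta tD$. The steps that are not calm contribute $o(\eta t\|\sigma\|_2/M)\ll\eta tD$. By Lemma B.3 and (A.3),
$$\sum_k\sigma_k^2U_k(z_k)^2=\sum_k\sigma_k^2\,\mathbb EU_k^2+o(t^2D^2).$$
It remains to show that $\sum_k\sigma_k^2\,\mathbb EU_k^2\asymp t^2D^2$.

Each example is sampled at most $2t/M$ times. Lemma B.4(b) and (C.6) therefore give $\|\partial_iU_k\|_{L^2}\lesssim t/(M\sqrt B)$. By the Gaussian Poincaré inequality,
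$$\operatorname{Var}U_k\le\sum_i\|\partial_iU_k\|_{L^2}^2\lesssim t^2/M.$$
Lemma B.4(c) and (A.4) give $\sum_k\sigma_k^2(\mathbb EU_k)^2\ll t^2D^2$. This proves the upper bound.

For the lower bound, let $\bar z=n^{-1/2}\sum_iz(i)$. We always have $\|\rho^{(s)}\|_1/R_s\lesssim\sqrt B$. At a calm step $t'$, Lemma C.3 gives $\|\rho^{(t')}\|_1/R_{t'}\gtrsim\sqrt B$. Lemma B.4(a) and (A.4) then yield
$$\sum_k\sigma_k^2\,\mathbb E[\bar z\,\Phi_{t',k}]\gtrsim\|\sigma\|_2^2/\sqrt M.$$
Sum over calm steps, take the convex combination, and apply Cauchy–Schwarz:
$$t\,\|\sigma\|_2D\lesssim\sum_k\sigma_k^2\,\mathbb E[\bar zU_k]\le\|\sigma\|_2\Big(\sum_k\sigma_k^2\,\mathbb EU_k^2\Big)^{1/2}.\qquad∎$$

**Upper bound on the test error.** The claim is trivial for $\mathrm{SNR}_B<1$ and $C_1\ge2$, so assume $S\ge D$. By Lemma C.5, all neurons satisfy $\langle u_{j,r},\mu\rangle\ge a$ and $\|u_{j,r}\|_\Sigma\le b$, where $a\asymp\eta tS$ and $b\asymp\eta tD$. For either value of $\tilde y$,
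$$\tilde yf(\tilde y\mu+\xi)\ge a\sum_rv_{\tilde y,r}-\sum_{j,r}v_{j,r}|\langle u_{j,r},\xi\rangle|.$$
By (P1), an error requires $X:=(2m)^{-1}\sum_{j,r}|\langle u_{j,r},\xi\rangle|\ge a/4$. Jensen's inequality gives $\mathbb E\exp(X^2/(4b^2))\le\sqrt2$. Hence
$$\mathrm{err}(f^{(t)})\le2\exp\big(-a^2/(64b^2)\big)\le2\exp(-\mathrm{SNR}_B^2/C_1).$$

**Lower bound on the test error.** Since $[h]_+-[-h]_+=h$,
$$f(x)-f(-x)=\sum_{j,r}v_{j,r}\langle u_{j,r},x\rangle.$$
This is a positive multiple of $\langle\bar u,x\rangle$ for a convex combination $\bar u$. Let $x\sim\mathcal N(\mu,\Sigma)$, so that $-x$ has the law of the other class. With $Q$ the standard normal tail, Lemma C.5 gives
$$\mathrm{err}(f)=\tfrac12\mathbb P(f(x)\le0)+\tfrac12\mathbb P(f(-x)\ge0)\ge\tfrac12\mathbb P(\langle\bar u,x\rangle\le0)\ge\tfrac12Q\big(O(\mathrm{SNR}_B)+0.01\big).$$
Since $Q(0.21)>0.4$ and $\log Q(h)\sim-h^2/2$ as $h\to\infty$, the right side is at least $0.2\exp(-C_1\mathrm{SNR}_B^2)$ for large $C_1$. This completes the proof of Theorem 3.2. ∎

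## Appendix D. Proof of Theorem 3.4

**Adam.** In this instance, for every $B\le n$,
$$\|\mu\|_2^2=\frac n2,\qquad\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}(\Sigma^2)}\ge\operatorname{tr}\Sigma\ge n^5,\qquad\mathrm{SNR}_B^2=\frac{n}{2(1+\varsigma^2)}\in\Big[\frac n4,\frac n2\Big].$$
So item 1 of Condition 3.1 holds for large $n$, and Theorem 3.2 gives the first claim.

**Rotation-invariant rules.** Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Given the training set, with input matrix $X$, the law of the prediction therefore depends on the test input only through $(Xx,\|x\|_2^2)$.

Split $x=(x',x'')$ and $X=(X',X'')$, where the first block has unit variance and no signal. Let $\Pi$ project onto the row space of $X'$, and put
$$b=(X')^{+}X''x'',\qquad g=\Pi x'+b.$$
Condition on the training set, $\tilde y$ and $x''$. Then
$$(Xx,\|x\|_2^2)=\big(X'g,\ \|g-b\|_2^2+\chi+\|x''\|_2^2\big),$$
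where $\chi\sim\chi^2_{d/2-n}$ is independent of $g$.

The density of $\chi$ is unimodal and at most $1$. A shift therefore changes its law by at most the size of the shift in total variation. Replacing $\|g-b\|_2^2$ by $\|g\|_2^2$ thus costs at most $2\|b\|_2+\|b\|_2^2$. Replacing the Gaussian vector $g$ by $\Pi x'$ costs at most a further $\|b\|_2$. The total cost is at most $\min\{1,4\|b\|_2\}$.

The resulting pair is $(X'x',\ \|x'\|_2^2+\|x''\|_2^2)$. Jointly with the training set, it is independent of $\tilde y$, because $\|x''\|_2$ has the same law in both classes. Any prediction based on it has error at least $1/2$.

It remains to bound $b$. For each training example,
$$\mathbb E\langle x_i'',x''\rangle^2=\|\mu\|_2^4+2\varsigma^2\|\mu\|_2^2+\varsigma^4d/2\le n^2,$$
so $\mathbb E\|X''x''\|_2\le n^{3/2}$. The smallest singular value of the $n\times(d/2)$ standard Gaussian matrix $X'$ is at least $\sqrt d/2$, except with probability $e^{-cd}$. Hence
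$$\mathbb E\min\{1,4\|b\|_2\}\lesssim n^{3/2}/\sqrt d+e^{-cd}=O(1/n).$$
The expected clean test error is therefore at least $1/2-O(1/n)$. ∎
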